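# Minimax-Optimal Policy Ensembling with Veto Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the number of episodes needed to compete with *max-following*, the policy that hands control at each state to whichever of $K$ base policies has the highest value there. Hussing et al. (2024) showed that a batch regression oracle for the base value functions suffices for this task. If the oracle has squared error $d/n$ on $n$ examples, their method uses on the order of $H^2Kd/(\varepsilon\beta^2)$ episodes, where $H$ is the horizon, $\beta$ the tolerance for near-ties, and $\varepsilon$ the loss in return. We give a method that uses $\tilde O(HKd/(\varepsilon\beta^2))$ episodes. We prove that no algorithm improves on this rate, even with unlimited computation and access to an online learner. The method arranges regressors in a binary tree whose leaves propose predictions and whose internal nodes may veto them. The resulting predictor is accurate along the whole of the trajectory that it induces, however its predictions are used. We also answer a question of Hussing et al. by showing that any general-purpose learner for max-following yields a regression oracle.

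## 1. Introduction

An agent is often given several policies, each of which does well in a different part of the state space. A classical way to combine them is to act, at every state, with the policy whose value there is largest. With exact values, this *max-following* policy is at least as good as every base policy, and can be far better. With learnt values there is a circularity: the estimates must be accurate on the states that the combined policy visits, and those states depend on the estimates.

There are two established ways to break this circle. The first treats the changing state distributions as a sequence presented to an online learner (Ross et al., 2011; Cheng et al., 2020). One model can then be shared across the episode. However, many classes that are easy to learn from independent data, such as thresholds on the line, have no online learner.

The second is forward training (Ross & Bagnell, 2010), which fits a model for the first step, freezes it, and moves on to the next. Hussing et al. (2024) use this approach to compete with max-following given only a batch regression oracle. An error at a frozen step is never repaired, so each of the $H$ fits must err with probability of order $\varepsilon/H$. The total cost is therefore quadratic in the horizon.

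This leaves two questions. What is the sample complexity of competing with max-following, and can it be attained with a batch oracle? And, as Hussing et al. (2024) ask explicitly, is such an oracle necessary? We answer both. Our contributions are:

- *Veto trees*, a way of composing batch regressors into a predictor that is accurate at every step of its own trajectory. The total cost is that of $O(\log H)$ high-accuracy fits, where forward training needs $H$ (Section 3).
- An oracle-efficient algorithm that competes with max-following using $\tilde O(HKd/(\varepsilon\beta^2))$ episodes. It also covers generalised policy improvement and discounted problems (Section 4).
- A lower bound, for all algorithms, that matches this rate in all five parameters up to logarithms (Section 5.1).
- A reduction showing that a regression oracle is necessary (Section 5.2).

## 2. Background

We consider a Markov decision process (MDP) with an arbitrary measurable state space $\mathcal X$ and horizon $H$. States encode the current time step. An episode is a sequence $(X_h,A_h,R_h)_{h=1}^H$, in which rewards are non-negative and sum to at most $1$. The expected return of a policy $\sigma$ is $J(\sigma)$. The learner can only run episodes from the initial distribution, and cannot reset to a state that it has visited. All maps are assumed measurable, and $\log$ is the natural logarithm.

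### 2.1 Max-following and generalised policy improvement

We describe an ensemble by $K$ *modes*. At state $x$, mode $k$ draws an action and a successor mode from a kernel $\pi(\cdot,\cdot\mid x,k)$. We write $V(x,k)$ for the expected remaining return when this process starts at $x$ in mode $k$, and $V(x)\in[0,1]^K$ for the vector of these values.

Ordinary Markov base policies are modes that are their own successors. Adding modes that play one fixed action and then hand over to a base policy gives the setting of generalised policy improvement (Barreto et al., 2017). A finite suffix-closed collection of geometric switching policies (Thakoor et al., 2022) is also an ensemble, since suffix-closedness says that every successor is again a mode.

A *switching policy* enters step $h$ with an inherited mode $\bar k_h$, where $\bar k_1=1$. It selects a mode $k_h$ using the history so far, and then draws $(A_h,\bar k_{h+1})\sim\pi(\cdot,\cdot\mid X_h,k_h)$.

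**Definition 2.1.** Step $h$ is *$\beta$-following* if $V(X_h,k_h)\ge\max_kV(X_h,k)-\beta$. It is *safe* if $V(X_h,k_h)\ge V(X_h,\bar k_h)$. Let $B_\beta$ be the infimum of $J$ over switching policies whose steps are all $\beta$-following. Let $B^+_\beta$ be the infimum over those whose steps are all $\beta$-following and safe.

For Markov base policies, backward induction shows that $B_\beta$ is attained by a Markov policy. It is therefore the approximate max-following benchmark of Hussing et al. (2024). We compete with $B_\beta^+$, which is at least as demanding.

**Proposition 2.2.** $B_\beta^+\ge\max\big\{B_\beta,\ \mathbb E[\max_kV(X_1,k)]-\beta\big\}$.

A policy that is only $\beta$-following may lose $\beta$ at every step. This is why Hussing et al. (2024) take $\beta$ of order $\varepsilon/H$. Safety prevents these losses from accumulating.

### 2.2 Regression oracles and forward training

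On reaching a state $x$, the learner can spend the rest of the episode running mode $k$. This gives one label in $[0,1]$ with mean $V(x,k)$.

**Definition 2.3.** Let $d\ge1$ and $\kappa\in(0,1]$. A *$(d,\kappa)$-regression oracle* receives $M\ge0$ independent, identically distributed examples $((x,k),y)$, with $y\in[0,1]$ and $\mathbb E[y\mid x,k]=V(x,k)$. For every input distribution $\mu$, it returns $f:\mathcal X\times[K]\to[0,1]$ such that
$$
\mathbb E\int(f-V)^2\,\mathrm d\mu\le\Big(\frac d{M+1}\Big)^\kappa .
$$

Nothing is assumed about $f$ away from $\mu$. We call the oracle only on distributions generated by running explicit policies.

Suppose $V$ lies in a known finite class $\mathcal F$. Exponential weights has squared-loss regret at most $2\log|\mathcal F|$ (Cesa-Bianchi & Lugosi, 2006, Chapter 3), so averaging its first $M+1$ predictors gives an oracle with $d=2\log|\mathcal F|$ and $\kappa=1$. For a class of finite pseudo-dimension, least squares gives $\kappa=1$ with $d$ proportional to that dimension, up to a logarithm of the largest sample size used (Györfi et al., 2002). Exponents $\kappa<1$ cover nonparametric rates.

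**Forward training.** The MaxIteration algorithm of Hussing et al. (2024) fits the values at step $h$ on the states reached by acting greedily with the earlier fits. In our normalisation, their argument asks for squared error of order $\varepsilon\beta^2/(HK)$ at every step. If the $K$ regressions at each step are merged and $\kappa=1$, this amounts to $O(H^2Kd/(\varepsilon\beta^2))$ episodes. The quadratic dependence on $H$ is a property of the algorithm.

**Example 2.4.** Let $\varepsilon\le1/8$ and $\beta=1/2$. Policy 1 keeps the episode alive and earns $1$ at its end, while policy 2 moves to a dead state that earns nothing. Thus $V(x)=(1,0)$ on live states, and $B_\beta=1$. Each live state is independently *marked* with probability $\rho=8\varepsilon/H$. Let $\mathcal F=\{V,g\}$, where $g$ exchanges the two values on marked states.

A sample of at most $1/(2\rho)$ examples from one step contains no marked state with probability at least $1/2$. Least squares may then return $g$. The expected return of forward training is then at most $(1-\rho/2)^H\le e^{-4\varepsilon}<1-\varepsilon$. With equal budgets at all steps, forward training thus needs more than $H^2/(16\varepsilon)$ episodes, although $\mathcal F$ has only two elements.

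## 3. Composing regressors for on-policy prediction

We first solve a more general problem. A *controller* is any rule, possibly randomised, that selects $k_h$ from the history and from predictions $v_1,\dots,v_h\in[0,1]^K$ supplied at the steps so far. We make no continuity assumption, so a tiny change in one prediction may send the agent to entirely different states. We want every $v_h$ to be within $\delta$ of $V(X_h)$ on the trajectory that these same predictions produce.

Our approach lets cheap, unreliable regressors make the predictions, and lets progressively more accurate regressors check progressively longer stretches of the trajectory. Set
$$
L=\lceil\log_2(2H)\rceil,\qquad N=2^L,\qquad u=\frac{\delta}{2L+1},\qquad\eta=\frac{\varepsilon}{6L+1}.
$$
Consider the complete binary tree with leaves $1,\dots,N$. We identify a node with the interval $I$ of leaves below it, and call $\log_2|I|$ its *level*.

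**Definition 3.1.** A *veto tree* holds a function $f_I:\mathcal X\to[0,1]^K$ at each node $I$ that has been trained. We write $f_t$ for the function at leaf $t$. A trained node $I$ of level $j\ge1$ *vetoes* the pair $(x,t)$ if
$$
t\in I\qquad\text{and}\qquad\|f_I(x)-f_t(x)\|_\infty>2ju .
$$
The tree is executed with a pointer $t$, which is set to $1$ at the start of the episode. On observing a state $x$, the agent proceeds as follows.

1. If $t>N$ or leaf $t$ is untrained, it *stalls* at $x$.
2. Otherwise, if some node vetoes $(x,t)$, it takes the smallest such node $I$, sets $t\leftarrow\max I+1$, and returns to 1.
3. Otherwise it *accepts* the step: it passes the prediction $f_t(x)$ to the controller and sets $t\leftarrow t+1$.

The *stamp* of $x$ is the value of $t$ at which the agent accepts or stalls. After stalling, the agent keeps its inherited mode at all remaining steps, and later states receive no stamp.

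The pointer only moves to the right. Stamps therefore increase strictly along an episode, and an episode requires $O(H\log H)$ evaluations of the regressors.

**Algorithm 1 (training a veto tree).** Order the nodes by right endpoint, breaking ties in favour of smaller nodes. For each node $I$ in this order:

1. Set $n_I=\big\lceil d\,\big(K|I|/(\eta u^2)\big)^{1/\kappa}\big\rceil$.
2. Repeat the following independently $n_I$ times. Draw $t\in I$ and $k\in[K]$ uniformly, and run the controller with the nodes trained so far. If a state $x$ receives stamp $t$, run mode $k$ from $x$ instead of continuing, and store $(x,k)$ with the remaining return as its label. If no state receives stamp $t$, store nothing.
3. Let $f_I$ be the output of the oracle on the stored examples.

> **Theorem 3.2.** Let $\varepsilon,\delta\in(0,1)$, and fix any controller and any $(d,\kappa)$-regression oracle. Algorithm 1 makes fewer than $8H$ oracle calls and uses at most
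> $$4Ld\Big(\frac{252\,HKL^3}{\varepsilon\delta^2}\Big)^{1/\kappa}$$
> episodes. With probability at least $1-\varepsilon$ over training and a fresh episode, the trained tree does not stall, and
> $$\max_{h\le H}\|v_h-V(X_h)\|_\infty\le\delta .$$

The proof is in Appendix A, and rests on following a single imagined trajectory through the whole of training. Training a leaf extends this trajectory by one step. Training an internal node may cut it back to the first step that the node vetoes.

Each regressor is inaccurate on its stretch of this trajectory with probability at most $\eta$. The veto threshold grows with the level, so a node can cut only when it or one of its two children is inaccurate. The work of a given leaf is therefore exposed to a cut with probability at most $3\eta L$, regardless of how many errors occur elsewhere. Since there are at least twice as many leaves as steps, the trajectory is very likely to be completed.

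The cuts occur only in the analysis. The agent itself never returns to an earlier state.

## 4. Policy improvement with veto trees

To turn accurate predictions into safe decisions, we use a controller that switches only for a clear gain:
$$
k_h=\begin{cases}\bar k_h&\text{if }v_h(\bar k_h)\ge\max_kv_h(k)-\beta/2,\\ \arg\max_kv_h(k)&\text{otherwise.}\end{cases}\tag{1}
$$

> **Theorem 4.1.** Let $\varepsilon,\beta\in(0,1)$. Run Algorithm 1 with the controller (1) and $\delta=\beta/4$. The resulting switching policy $\hat\sigma$ satisfies
> $$\mathbb E\,J(\hat\sigma)\ \ge\ B_\beta^+-\varepsilon\ \ge\ \max\Big\{B_\beta,\ \mathbb E\big[\max_kV(X_1,k)\big]-\beta\Big\}-\varepsilon .$$
> For $\kappa=1$, the number of episodes is
> $$O\Big(\frac{HKd\,\log^4(2H)}{\varepsilon\beta^2}\Big).$$

The table compares the rates for $\kappa=1$, omitting logarithms. The last column is the tolerance used by Hussing et al. (2024).

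| | General $\beta$ | $\beta=\varepsilon/H$ |
|---|---|---|
| MaxIteration | $H^2Kd/(\varepsilon\beta^2)$ | $H^4Kd/\varepsilon^3$ |
| Theorem 4.1 | $HKd/(\varepsilon\beta^2)$ | $H^3Kd/\varepsilon^3$ |
| Lower bound (Theorem 5.1) | $HKd/(\varepsilon\beta^2)$ | $H^3Kd/\varepsilon^3$ |

Theorem 4.1 also makes larger tolerances useful. With $\beta=\varepsilon$, the policy competes with $B^+_\varepsilon$ and is within $2\varepsilon$ of every base policy, at a cost nearly linear in $H$.

**The role of parameter sharing.** The quantity $d$ measures the difficulty of learning $V$ jointly over steps and modes. Suppose one has only a separate $(d_0,1)$-oracle for each step and mode. Routing examples to these gives an $(HKd_0,1)$-oracle, by the binomial bound (2) in Appendix A. Theorem 4.1 then recovers the $H^2K^2d_0/(\varepsilon\beta^2)$ cost of MaxIteration, up to logarithms. The factor of $H$ is gained when one model serves all steps. This is automatic in discounted problems, where $V$ does not depend on time.

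**Corollary 4.2.** Consider a $\gamma$-discounted MDP with rewards in $[0,1]$. Define $V$, $J$ and $B^+_\beta$ through the normalised return $(1-\gamma)\sum_{h\ge1}\gamma^{h-1}R_h$, and let $H=\lceil\log(1/\varepsilon)/(1-\gamma)\rceil$. Given a $(d,1)$-regression oracle, one can learn a policy with $\mathbb E\,J(\hat\sigma)\ge B^+_\beta-2\varepsilon$ from $O(HKd\log^4(2H)/(\varepsilon\beta^2))$ episodes, each of expected length at most $H+1/(1-\gamma)$.

## 5. Lower bounds: episodes and oracles

### 5.1 The number of episodes

The following bound allows the learner to use primitive actions, to know the transitions, and to return an arbitrary history-dependent policy.

> **Theorem 5.1.** Let $K\ge2$ and $D\ge1$ be integers, and let $\varepsilon\le1/16$, $\beta\le1/128$ and $H\ge2\lceil2\log_2(1/\beta)\rceil$. There is a finite family of MDPs, with $K$ Markov base policies, whose value functions form a class $\mathcal F$ with $\log|\mathcal F|\le D\log(2HK/\beta^2)$, and for which the following holds. Any algorithm that uses at most $n$ episodes and achieves $\mathbb E\,J(\hat\sigma)\ge B_\beta-\varepsilon$ on every member of the family has
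> $$n\ge\frac{DHK}{2^{15}\,\varepsilon\beta^2}.$$

Given $d\ge2\log(2HK/\beta^2)$, take $D=\lfloor d/(2\log(2HK/\beta^2))\rfloor$. The class $\mathcal F$ then has a $(d,1)$-oracle, and also an online learner with regret at most $d$. In this range of parameters, the minimax number of episodes over problems with a $(d,1)$-oracle is therefore
$$
\tilde\Theta\Big(\frac{HKd}{\varepsilon\beta^2}\Big),
$$
and assuming online learnability does not change it. In particular, the cubic dependence on $1/\varepsilon$ in the result of Hussing et al. (2024) is unavoidable.

The construction hides one good door among order $HK$ doors, and places a short combination lock behind it. Value gaps of order $\beta$ lead max-following through the door and the lock to a gain of constant size. A learner that does not know the combination sees a signal of only order $\beta$ when it tries the door.

### 5.2 Necessity of regression

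No oracle can be necessary for every fixed ensemble, since there is nothing to learn when all base policies coincide. As in Rohatgi & Foster (2025), we ask instead whether a learner that works for a *class* of value functions yields a regression algorithm for that class.

Let $\mathcal G$ be a class of $[0,1]$-valued functions. A *$\mathcal G$-instance* is a one-step MDP with an arbitrary initial distribution and two actions, which are also the base policies. The first has a reward in $[0,1]$ with mean $g(x)$, for some $g\in\mathcal G$. The second has a known constant reward.

**Proposition 5.2.** Suppose an algorithm achieves $\mathbb E\,J(\hat\sigma)\ge B_\beta-\varepsilon$ with $n$ episodes on every $\mathcal G$-instance. Then, for any $m\ge1$, running it $m$ times gives a regression algorithm for $\mathcal G$ that uses $mn$ examples and has expected squared error at most $8(\varepsilon+\beta)+5/(2m^2)$.

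The reduction is efficient: its prediction is the average of $m$ decisions of the learnt policies. A polynomial-time learner for max-following thus gives a polynomial-time regression algorithm, provided that it can handle a base policy of constant value.

## 6. Related work

The closest work is that of Hussing et al. (2024), who introduced the benchmark $B_\beta$ and showed that batch regression suffices to compete with it. Cheng et al. (2020) and Liu et al. (2023; 2024) study the related max-aggregation benchmark by reduction to online learning. Regression oracles are not enough to learn *optimal* policies efficiently, under cryptographic assumptions (Golowich et al., 2024), which is one reason to study these benchmarks.

With exact values, improvement by switching goes back to the interruption of options (Sutton et al., 1999), policy switching (Chang et al., 2004) and generalised policy improvement (Barreto et al., 2017). Thakoor et al. (2022) identified suffix-closedness as the condition under which it extends to geometric switching policies, and our definition of an ensemble uses that condition. Proposition 2.2 is the usual telescoping argument from this line of work. The rule (1) is a form of hysteresis switching (Morse et al., 1992). Weisz et al. (2022) similarly change actions only when an improvement is certain.

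Forward training is due to Ross & Bagnell (2010), and the online alternative to Ross et al. (2011) and Ross & Bagnell (2014). Foster et al. (2024a) stress the effect of parameter sharing on horizon dependence in imitation learning. There the expert's trajectories can be sampled directly, whereas max-following trajectories cannot be sampled until the values are learnt. Foster et al. (2024b) show that there are computational obstacles to converting batch estimators into online ones in general. Theorem 3.2 does not construct an online learner.

The idea of checking nested blocks and rewinding after a failed check comes from interactive coding (Schulman, 1992). Two further issues arise here. The environment cannot be rewound, so the outcome of all past rewinds must be reproducible in one forward pass, which is the purpose of the pointer. The checks are also approximate, which is the reason for the graded thresholds.

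Theorem 5.1 uses the change-of-measure method of Auer et al. (2002). Proposition 5.2 applies the probing reduction of Langford & Zadrozny (2005).

## 7. Conclusions, limitations, and future work

We have shown that competing with max-following takes $\tilde\Theta(HKd/(\varepsilon\beta^2))$ episodes, that a batch regression oracle attains this rate, and that such an oracle is necessary for general-purpose learners.

There are several limitations. Our bounds differ by logarithmic factors, and the lower bound addresses only $\kappa=1$. The oracle's error is assumed to vanish with the sample size, so we do not treat misspecified classes. The learnt policy is not Markov, since it remembers a pointer and a mode. Whether a batch oracle can produce a Markov policy at the same rate remains open.

## References

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

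Barreto, A., Dabney, W., Munos, R., Hunt, J. J., Schaul, T., van Hasselt, H., and Silver, D. Successor features for transfer in reinforcement learning. *NeurIPS*, 2017.

Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Chang, H. S., Givan, R., and Chong, E. K. P. Parallel rollout for online solution of partially observable Markov decision processes. *Discrete Event Dynamic Systems*, 2004.

Cheng, C.-A., Kolobov, A., and Agarwal, A. Policy improvement via imitation of multiple oracles. *NeurIPS*, 2020. arXiv:2007.00795.

Foster, D. J., Block, A., and Misra, D. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024a.

Foster, D. J., Han, Y., Qian, J., and Rakhlin, A. Online estimation via offline estimation: An information-theoretic framework. *NeurIPS*, 2024b.

Golowich, N., Moitra, A., and Rohatgi, D. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. *FOCS*, 2024.

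Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

Hussing, M., Kearns, M., Roth, A., Sengupta, S., and Sorrell, J. Oracle-efficient reinforcement learning for max value ensembles. *NeurIPS*, 2024. arXiv:2405.16739.

Langford, J. and Zadrozny, B. Estimating class membership probabilities using classifier learners. *AISTATS*, 2005.

Liu, X., Yoneda, T., Wang, C., Walter, M. R., and Chen, Y. Active policy improvement from multiple black-box oracles. *ICML*, 2023. arXiv:2306.10259.

Liu, X., Yoneda, T., Stevens, R. L., Walter, M. R., and Chen, Y. Blending imitation and reinforcement learning for robust policy improvement. *ICLR*, 2024. arXiv:2310.01737.

Morse, A. S., Mayne, D. Q., and Goodwin, G. C. Applications of hysteresis switching in parameter adaptive control. *IEEE Transactions on Automatic Control*, 1992.

Rohatgi, D. and Foster, D. J. Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. *COLT*, 2025.

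Ross, S. and Bagnell, J. A. Efficient reductions for imitation learning. *AISTATS*, 2010.

Ross, S. and Bagnell, J. A. Reinforcement and imitation learning via interactive no-regret learning. arXiv:1406.5979, 2014.

Ross, S., Gordon, G., and Bagnell, J. A. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.

Schulman, L. J. Communication on noisy channels: A coding theorem for computation. *FOCS*, 1992.

Sutton, R. S., Precup, D., and Singh, S. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*, 1999.

Thakoor, S., Rowland, M., Borsa, D., Dabney, W., Munos, R., and Barreto, A. Generalised policy improvement with geometric policy composition. *ICML*, 2022. arXiv:2206.08736.

Weisz, G., György, A., Kozuno, T., and Szepesvári, C. Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs. *NeurIPS*, 2022. arXiv:2210.15755.

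# Appendices

The appendices contain the proofs.

- Appendix A analyses veto trees.
- Appendix B proves the policy improvement results.
- Appendix C proves the two lower bounds.

## A. Proof of the result in Section 3

Let $I_1,\dots,I_{2N-1}$ be the nodes in training order. Every node comes after its descendants. Let $\sigma_m$ be the agent that runs the controller with the first $m$ nodes trained.

The trained leaves of $\sigma_m$ are $1,\dots,r_m$, where $r_m=\max I_m$ and $r_0=0$. All of its trained nodes lie inside $\{1,\dots,r_m\}$. Its pointer therefore never exceeds $r_m+1$, and a state at which it stalls has stamp exactly $r_m+1$.

The *record* of an episode is its history, including stamps and predictions, up to the observation of the state at which the agent stalls. If the agent never stalls, the record is the whole history and is called *complete*.

### A.1 Following one trajectory through training

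Fix all the regressors. We define a random sequence of records. The record $Z_0$ consists of an initial state, stalled with stamp $1$. The record $Z_m$ is obtained from $Z_{m-1}$ as follows.

**Extension.** Suppose $I_m$ is the leaf $t$. If $Z_{m-1}$ is complete, leave it unchanged. Otherwise, accept its stalled state $x$ with stamp $t$, pass $f_t(x)$ to the controller, and simulate one step with fresh randomness. The next state, if there is one, is stalled with stamp $t+1$.

**Cut.** Suppose $I_m=I$ is internal. Let $t_h$ denote the stamp of step $h$. If $I$ vetoes $(X_h,t_h)$ for some accepted step of $Z_{m-1}$, take the first such $h$. Delete everything after the observation of $X_h$, and mark $X_h$ as stalled with stamp $\max I+1$. In this case we say that $I$ *cuts*. Otherwise, leave the record unchanged.

**Lemma A.1.** For each $m$, the record $Z_m$ has the distribution of the record of an episode of $\sigma_m$.

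*Proof.* This holds for $m=0$. For the inductive step, run $\sigma_{m-1}$ and $\sigma_m$ with shared randomness for as long as they agree. It suffices to show that the second record is obtained from the first by the rule above.

Suppose $I_m$ is the leaf $t$. The two agents agree until they examine a state with the pointer at $t$. At that point $\sigma_{m-1}$ stalls. The agent $\sigma_m$ accepts, because no proper ancestor of $t$ is trained, and it stalls at the next state if there is one. This is the extension rule.

Suppose $I_m=I$ is internal, and consider a pair $(x,t)$ examined by both agents. If $t\notin I$, they treat it identically. If $t\in I$, the trained proper ancestors of $t$ under $\sigma_{m-1}$ are those strictly inside $I$. If one of these vetoes the pair, both agents make the same jump, since they use the smallest vetoing node.

In the remaining case $\sigma_{m-1}$ accepts, and so does $\sigma_m$ unless $I$ vetoes the pair. The first disagreement therefore occurs at the first step accepted by $\sigma_{m-1}$ that $I$ vetoes. There $\sigma_m$ moves its pointer to $\max I+1=r_m+1$ and stalls. This is the cut rule. ∎

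From now on, probabilities refer to running Algorithm 1 and then generating $(Z_m)$ given its output. For $I=I_m$, let $W_I$ be the list of states in $Z_{m-1}$ whose stamps lie in $I$. For a leaf, this is the stalled state, if there is one. For an internal node, it consists of accepted states. Call $I$ *faulty* if $\|f_I(x)-V(x)\|_\infty>u$ for some $x\in W_I$.

### A.2 Faults and cuts are rare

**Lemma A.2.** Every node is faulty with probability at most $\eta$.

*Proof.* Let $I=I_m$, and condition on the regressors at $I_1,\dots,I_{m-1}$. Define a measure $\nu$ on $\mathcal X\times[K]$ by
$$
\int\phi\,\mathrm d\nu=\frac1{K|I|}\,\mathbb E\sum_{x\in W_I}\sum_{k=1}^K\phi(x,k).
$$
Each stamp occurs at most once in a record, so $\nu$ has total mass $p\le1$. If $p=0$ there is nothing to prove.

By Lemma A.1, each training episode for $I$ stores an example with probability $p$, and the input of a stored example has distribution $\nu/p$. The stamp of a state is determined before acting there, so by the Markov property the label has conditional mean $V(x,k)$. The number $M$ of stored examples is binomial with parameters $n_I$ and $p$, and given $M$ these examples are independent and identically distributed. We have
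$$
\mathbb E\frac1{M+1}=\frac{1-(1-p)^{n_I+1}}{(n_I+1)p}\le\frac1{(n_I+1)p}.\tag{2}
$$
The oracle guarantee and Jensen's inequality give
$$
\mathbb E\int(f_I-V)^2\,\mathrm d\nu\le p\,\mathbb E\Big(\frac d{M+1}\Big)^\kappa\le p^{1-\kappa}\Big(\frac d{n_I}\Big)^\kappa\le\frac{\eta u^2}{K|I|}.
$$

Given all the regressors, the distribution of $Z_{m-1}$ depends only on the first $m-1$. So $Z_{m-1}$ and $f_I$ are independent under our conditioning. By Markov's inequality,
$$
\mathbb P(I\text{ is faulty})\le\frac1{u^2}\,\mathbb E\sum_{x\in W_I}\sum_k\big(f_I(x,k)-V(x,k)\big)^2=\frac{K|I|}{u^2}\,\mathbb E\int(f_I-V)^2\,\mathrm d\nu\le\eta.\qquad∎
$$

The *error* of an accepted step with state $x$ and stamp $t$ is $\|f_t(x)-V(x)\|_\infty$.

**Lemma A.3.** Let $I=I_m$ have level $j$.

1. If $I$ is not faulty, every accepted step of $Z_m$ with stamp in $I$ has error at most $(2j+1)u$.
2. If $j\ge1$ and $I$ cuts, then $I$ or one of its two children is faulty.

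*Proof.* For the first claim, the case $j=0$ is the definition of a fault. For $j\ge1$, an accepted step of $Z_m$ with stamp $t\in I$ is not vetoed by $I$, and its state $x$ belongs to $W_I$. Hence
$$
\|f_t(x)-V(x)\|_\infty\le\|f_t(x)-f_I(x)\|_\infty+\|f_I(x)-V(x)\|_\infty\le2ju+u .
$$

For the second claim, suppose none of the three nodes is faulty. Take an accepted step of $Z_{m-1}$ with state $x$ and stamp $t\in I$, and let $I'$ be the child of $I$ containing $t$. An accepted step with stamp $t$ can be created only when leaf $t$ is processed, and a deleted step is never restored. The step was therefore present immediately after $I'$ was processed.

By the first claim, its error is at most $(2j-1)u$. Since $I$ is not faulty, $\|f_I(x)-f_t(x)\|_\infty\le2ju$. So $I$ vetoes no step and does not cut. ∎

### A.3 Proof of Theorem 3.2

**The final record is complete.** Call a leaf *spoiled* if one of its $L$ proper ancestors cuts. By Lemmas A.2 and A.3, each leaf is spoiled with probability at most $3\eta L$.

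Let $t$ be an unspoiled leaf. We claim that the accepted steps present just after $t$ is processed are never deleted. All of them have stamps at most $t$. An internal node processed later has right endpoint at least $t$, so it either contains $t$ or lies entirely to the right of $t$. A node of the first kind does not cut. A node of the second kind deletes only steps with stamps greater than $t$, because stamps increase along a record. This proves the claim.

Now suppose $Z_{2N-1}$ is incomplete. By the claim, the record was incomplete whenever an unspoiled leaf was processed. Each unspoiled leaf therefore added an accepted step that survives in $Z_{2N-1}$. Hence fewer than $H\le N/2$ leaves are unspoiled. By Markov's inequality,
$$
\mathbb P(Z_{2N-1}\text{ is incomplete})\le\frac{3\eta LN}{N/2}=6\eta L .
$$

**The final record is accurate.** If the root is not faulty, Lemma A.3 bounds the error of every accepted step of $Z_{2N-1}$ by $(2L+1)u=\delta$. So, except with probability $(6L+1)\eta=\varepsilon$, the record $Z_{2N-1}$ is complete and all of its errors are at most $\delta$. By Lemma A.1, the same holds for a fresh episode of the trained tree.

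**Cost.** There are $2N-1<8H$ nodes, and $2^{L-j}$ of them have level $j$. Since $1/\kappa\ge1$,
$$
\sum_In_I\le2d\sum_{j=0}^L2^{L-j}\Big(\frac{K2^j}{\eta u^2}\Big)^{1/\kappa}\le2(L+1)\,d\,\Big(\frac{KN}{\eta u^2}\Big)^{1/\kappa}.
$$
The stated bound follows from $N<4H$, $L+1\le2L$, $6L+1\le7L$ and $2L+1\le3L$. ∎

## B. Proofs of results in Sections 2 and 4

**Proof of Proposition 2.2.** The infimum defining $B_\beta^+$ is over a smaller set, so $B^+_\beta\ge B_\beta$. Set $V=0$ after step $H$. For any switching policy, the definition of $V$ gives
$$
\mathbb E[R_h+V(X_{h+1},\bar k_{h+1})]=\mathbb E[V(X_h,k_h)].
$$
Summing over $h$,
$$
J=\mathbb E[V(X_1,k_1)]+\sum_{h=2}^H\mathbb E\big[V(X_h,k_h)-V(X_h,\bar k_h)\big].
$$
Safety makes the sum non-negative. If the first step is $\beta$-following, the first term is at least $\mathbb E[\max_kV(X_1,k)]-\beta$. ∎

**Proof of Theorem 4.1.** Suppose $\|v_h-V(X_h)\|_\infty\le\beta/4$. If the controller keeps its mode, the step is safe, and
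$$
V(X_h,k_h)\ge\max_kv_h(k)-3\beta/4\ge\max_kV(X_h,k)-\beta .
$$
If it switches, then $V(X_h,k_h)\ge\max_kv_h(k)-\beta/4$. This is at least $\max_kV(X_h,k)-\beta/2$, and it exceeds $v_h(\bar k_h)+\beta/4\ge V(X_h,\bar k_h)$. In both cases the step is $\beta$-following and safe.

Fix the trained tree. Let $\sigma'$ agree with $\hat\sigma$ until the first step at which the tree stalls or has error above $\beta/4$. From that step on, let $\sigma'$ select an exact maximiser of $V(X_h,\cdot)$. Every step of $\sigma'$ is $\beta$-following and safe, so $J(\sigma')\ge B_\beta^+$.

The two policies can be coupled to produce the same episode unless such a step occurs, and returns lie in $[0,1]$. Averaging over training and applying Theorem 3.2 gives $\mathbb E\,J(\hat\sigma)\ge B^+_\beta-\varepsilon$. The second inequality is Proposition 2.2, and the episode count is that of Theorem 3.2. ∎

**Proof of Corollary 4.2.** To label $(x,k)$, draw $T$ with $\mathbb P(T=i)=(1-\gamma)\gamma^{i-1}$, run mode $k$ from $x$ for $T$ steps, and return the last reward. This label lies in $[0,1]$ and has mean $V(x,k)$. Appendix A uses no other property of the labels, so Theorem 3.2 applies to the first $H$ steps.

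After step $H$, let $\hat\sigma$ keep its inherited mode, and let the comparison policy $\sigma'$ select exact maximisers. When the two agree for $H$ steps, their normalised returns differ by at most $\gamma^H\le\varepsilon$. The preceding proof now gives the result. ∎

## C. Proofs of results in Section 5

### C.1 Proof of Theorem 5.1

Set
$$
\ell=\lceil2\log_2(1/\beta)\rceil,\qquad q=16\varepsilon,\qquad S=(H-\ell)(K-1).
$$
Then $\beta^{-2}\le2^\ell\le2\beta^{-2}$ and $HK/4\le S\le HK$. Since $\beta\le1/128$, we also have $\beta\ell\le15/128<1/8$.

**The family.** The actions are $1,\dots,K$, and base policy $k$ always plays action $k$. With probability $1-q$, the episode starts in a state from which all rewards are zero. Otherwise it starts in one of $D$ equally likely contexts. A state consists of the context and the actions taken so far, so transitions are deterministic and known.

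The first $H-\ell$ steps form a corridor. In the corridor, action $1$ waits, while action $k\ge2$ at step $h$ leaves through *door* $(h,k)$. There are $S$ doors. The $\ell$ actions after leaving spell a binary word, in which action $1$ stands for $0$ and every other action stands for $1$. Later actions have no effect.

Each context $c$ has a parameter $\theta_c$, consisting of a secret door and a secret word in $\{0,1\}^\ell$. The only reward is a Bernoulli variable paid at step $H$, with the following mean.

| Behaviour in context $c$ | Mean reward |
|---|---|
| Never leaves the corridor | $1/4$ |
| Leaves through a non-secret door | $1/4-2\beta$ |
| Secret door, longest correct prefix of length $i<\ell$ | $\mu_i=1/4+2\beta(i+1)$ |
| Secret door, whole word correct | $\mu_\ell=3/4$ |

We call the last outcome a *success*. Every other outcome has mean at most $1/2$, and $\mu_{i+1}\ge\mu_i+2\beta$ for all $i<\ell$. The parameters determine $V$, so
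$$
\log|\mathcal F|\le D\log(S2^\ell)\le D\log(2HK/\beta^2).
$$

**The benchmark.** In the corridor, policy $1$ has value $1/4$. A policy that would leave through a non-secret door has value $1/4-2\beta$, and one that would leave through the secret door has value at least $1/4+2\beta$. So a $\beta$-following policy waits for the secret door and takes it.

After $i<\ell$ correct bits, a base policy whose next bit is wrong has value $\mu_i$. One whose next bit is right has value at least $\mu_{i+1}$, and such a policy exists because $K\ge2$. Every $\beta$-following policy therefore succeeds, and $B_\beta=3q/4$.

A policy that succeeds with probability $s$, averaged over contexts, has return at most $q(1/2+s/4)$. Since $\varepsilon=q/16$, the assumed guarantee forces $\mathbb E[s]\ge3/4$. Draw the parameters independently and uniformly. There is then a context $c$ in which the returned policy succeeds with probability at least $3/4$, averaged over the parameters and over training.

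**Change of measure.** Let $P_\theta$ be the joint law of the training transcript, the returned policy, and the actions in one test episode of that policy in context $c$. Let $Q_\theta$ be the corresponding law when every door in context $c$ has mean reward $1/4-2\beta$.

The law $Q_\theta$ does not depend on $\theta_c$. Under it, the test actions match the secret door and word with average probability at most $1/(S2^\ell)\le1/4$. By the inequalities of Pinsker and Jensen,
$$
\frac12\le\mathbb E_\theta\,\mathrm{TV}(Q_\theta,P_\theta)\le\sqrt{\tfrac12\,\mathbb E_\theta\,\mathrm{KL}(Q_\theta\,\|\,P_\theta)} .\tag{3}
$$

The two laws differ only through the training rewards. By the chain rule, the divergence is the sum over training episodes of the expected divergence between the two reward distributions, with the expectation taken under $Q_\theta$.

An episode is in context $c$ with probability $q/D$. Under $Q_\theta$ its actions are independent of $\theta_c$. Averaging over $\theta_c$, it uses the secret door with probability at most $1/S$. Given this, its longest correct prefix has length $i<\ell$ with probability $2^{-(i+1)}$, and length $\ell$ with probability $2^{-\ell}\le\beta^2$.

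For $b\in[1/4,3/4]$, the Bernoulli divergence satisfies
$$
\mathrm{kl}(a,b)\le\frac{(a-b)^2}{b(1-b)}\le\frac{16}3(a-b)^2 .
$$
The two means differ by $2\beta(i+2)$ when $i<\ell$, and by at most $1$ when $i=\ell$. Since $\sum_{i\ge0}2^{-(i+1)}(i+2)^2=11$,
$$
\mathbb E_\theta\,\mathrm{KL}(Q_\theta\,\|\,P_\theta)\le\frac{nq}{DS}\cdot\frac{16}3\big(44\beta^2+\beta^2\big)=\frac{240\,nq\beta^2}{DS}.
$$
By (3), the left-hand side is at least $1/2$. Hence
$$
n\ge\frac{DS}{7680\,\varepsilon\beta^2}\ge\frac{DHK}{2^{15}\,\varepsilon\beta^2}.\qquad∎
$$

### C.2 Proof of Proposition 5.2

We are given examples $(x,y)$ with $\mathbb E[y\mid x]=g(x)$ for some $g\in\mathcal G$. Let $c_i=(i-\frac12)/m$ for $i=1,\dots,m$. One example simulates one episode of the $\mathcal G$-instance with constant $c_i$: reveal $x$, and pay $y$ for the first action or $c_i$ for the second.

Run the algorithm on each of these $m$ instances. Draw and fix the internal randomness of each returned policy, and let $b_i(x)\in\{0,1\}$ indicate that the $i$-th policy takes the first action at $x$. Output $\hat g=\frac1m\sum_ib_i$.

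Call $i$ *wrong* at $x$ if $b_i(x)\ne\mathbb 1\{g(x)>c_i\}$. In the $i$-th instance, $B_\beta\ge\mathbb E[\max(g(x),c_i)]-\beta$. The guarantee of the algorithm therefore gives
$$
\mathbb E\big[\,|g(x)-c_i|\;\mathbb 1\{i\text{ is wrong at }x\}\big]\le\varepsilon+\beta.\tag{4}
$$

Let $w$ be the number of wrong indices at $x$. The $j$-th closest grid point to $g(x)$ is at distance at least $(j-1)/(2m)$. So the distances from $g(x)$ to the wrong grid points sum to at least $w(w-1)/(4m)$. Summing (4) over $i$ yields
$$
\mathbb E[w(w-1)]\le4m^2(\varepsilon+\beta).
$$

Finally, $\frac1m\sum_i\mathbb 1\{g(x)>c_i\}$ is within $1/(2m)$ of $g(x)$, so $|\hat g(x)-g(x)|\le(w+\frac12)/m$. Using $(w+\frac12)^2\le2w(w-1)+\frac52$, we obtain
$$
\mathbb E\big[(\hat g(x)-g(x))^2\big]\le8(\varepsilon+\beta)+\frac5{2m^2}.\qquad∎
$$
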